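\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\la}{\lambda}
\newcommand{\al}{\alpha}
\newcommand{\om}{\omega}
\newcommand{\Om}{\Omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\calV}{\mathcal V}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[Several signal to noise ratios]{Resolvent and mutual information of smooth adapted signals at several signal to noise ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent
{\bf Abstract:} {\small Consider, on the classical Wiener space, the observations $U_\la=I_W+\la u$, $\la>0$, of one adapted signal $u$ which depends on the noise and on a message. Carleman's inequality bounds the resolvent $(I_H+\la\nabla u)^{-1}$ at a single value of $\la$. We prove an asymptotically sharp form of it for any finite set of positive values. The extremal operators are convolutions, and the extremal growth rates are their Malthusian parameters. We then take a real Gaussian message and smooth signals with $E\|\nabla u\|_2^2\le T$, whose derivative bounds are subexponential in $T$, and we determine exactly which curves the mutual information, divided by $T$, can dominate as $T\to\infty$. For these curves, the fraction of the one-ratio optimum which is reached has integral at most $\pi$ with respect to $d\la/\la$, and this constant is sharp. Finally we find the capacity region of linear feedback coding, in continuous and in discrete time, for any number of receivers which share one noise and have distinct positive gains.}

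\tableofcontents

\section{\bf Introduction}

\noindent
When a signal is independent of the Gaussian noise which corrupts it, the observation at a low signal to noise ratio is a noisier copy of the observation at a high one, and the dependence of the mutual information on the ratio is well understood (cf.\ \cite{GSV}). In \cite{U}, \"Ust\"unel studied this dependence for signals which are adapted functionals of the noise. The basic example is
$$
U_\la(t,w,m)=W_t(w)+\la\int_0^t\dot u(s,w,m)\,ds\,,
$$
where the message $m$ is independent of the Wiener path $w$. He expressed the $\la$-derivatives of the conditional expectations, of the entropy and of the mutual information through the resolvent $K_\la=(I_H+\la\nabla u)^{-1}$. To control this operator he proposed Carleman's inequality
\begin{equation}\label{carl}
\log\|K_\la\|\le\tfrac12\big(\la^2\|\nabla u\|_2^2+1\big)\,.
\end{equation}
The mutual information obeys a bound of the same shape, $I(U_\la,m)\le\frac12\la^2E|u|_H^2$ (cf.\ \cite{KZZ,U}). At a given ratio, both bounds are attained to leading order by a Schalkwijk--Kailath signal \cite{SK} tuned to that ratio. We ask how close one signal can come to them at several ratios at the same time.

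The answer is given by the characteristic equation of renewal theory. For a non-negative $k\in L^2(\R_+)$, let $M_k(\la)$ be the Malthusian parameter of $\la k$, that is, the root $r>0$ of
\begin{equation}\label{lotka}
\la\int_0^\infty k(t)e^{-rt}dt=1\,,
\end{equation}
with $M_k(\la)=0$ if there is no such root. We prove that, for any Volterra Hilbert--Schmidt operator $A$ and any $\la_1,\dots,\la_n>0$, there is a single $k\ge0$ such that
$$
\|k\|^2\le\|A\|_2^2+\sum_i\la_i^{-2}\qquad\text{and}\qquad
\log\|(I_H+\la_iA)^{-1}\|\le M_k(\la_i)\quad\text{for all } i\,.
$$
For $n=1$ this is (\ref{carl}). Convolution operators show that it is asymptotically sharp for every $n$.

The same curves bound the information in two classes of signals. The first consists of smooth, possibly nonlinear, signals which carry one real Gaussian message. There the cost is $E\|\nabla u\|_2^2$, and the bound has an error which is logarithmic in the smoothness constant. The second consists of the signals which are affine in the noise and carry an independent message for each ratio, encoded in an arbitrary way. There the cost is the energy $E|u|_H^2$ and there is no error term. We make no claim about nonlinear feedback under an energy constraint alone.

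The closest earlier work concerns the Gaussian broadcast channel with feedback, which goes back to \cite{OL}. Stationary linear schemes, of the kind that we use to prove sharpness, are studied in \cite{E,AMF}. The capacity region of linear feedback coding is found in \cite{BSW} for two receivers with independent noises. For one common noise, \cite{GLSW} gives a linear scheme which is optimal for two receivers as the power tends to infinity, and which has the optimal logarithmic order for $n$ receivers. In continuous time, \cite{LH} shows that feedback can enlarge the capacity region. We know of no earlier determination of the linear feedback region for a common noise at finite power, and of no sharp form of (\ref{carl}) at several points. The new part of our results is the upper bounds. To obtain them we perturb $A$ at random and integrate the logarithmic potential of its eigenvalues over a quadrature domain, an object known from the theory of Hele-Shaw flows (cf.\ \cite{Ri,AS,Sa}).

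Section \ref{S-Bas} contains the operator inequality and its sharpness. In Section \ref{S-Sm} we pass from the resolvent to the mutual information of smooth signals. Section \ref{S-Cur} describes the limiting information curves and gives the integral bound with the constant $\pi$. Section \ref{S-Info} treats independent messages.

\section{\bf Preliminaries and notation}

\noindent
Let $W=C_0([0,1],\R)$, with the Wiener measure $\mu$ and the Cameron--Martin space $H$. We identify $H$ with $L^2[0,1]$ through $h\to\dot h$. Brownian scaling replaces $[0,1]$ by $[0,T]$ without changing any of the norms or informations below, and we use it freely. For an adapted $H$-valued map $v$, the It\^o integral of $\dot v$ is denoted by $\delta v$, and $\rho(-\delta v)=\exp(-\delta v-\frac12|v|_H^2)$. The message $m$ has law $\nu$, and $E$ is the expectation under $\mu\otimes\nu$. The derivative $\nabla$ acts on $w$ only. The mutual information $I(\cdot,\cdot)$ is measured with natural logarithms.

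We denote by $\calV$ the space of Hilbert--Schmidt operators whose kernel $a(t,s)$, real or complex, vanishes for $s>t$. The Hilbert--Schmidt norm is $\|\cdot\|_2$. The Sobolev derivative of an adapted signal belongs to $\calV$ almost surely. Every $A\in\calV$ is quasi-nilpotent, hence $K_\la=(I_H+\la A)^{-1}$ exists and $\|K_\la\|\ge1$. For real $A\in\calV$, we write $Aw$ for the element of $H$ with density $\int_0^ta(t,s)dW_s$. It satisfies $E|Aw|_H^2=\|A\|_2^2$, and we choose a version such that, almost surely, $A(w+h)=Aw+Ah$ for all $h\in H$.

The following theorem of Weingarten, Steinberg and Shamai \cite{WSS} is used only in Section \ref{S-Info}.

\begin{theorem}\label{wss}
Consider the memoryless broadcast channel $Y_i=G_ix+Z_i$, $i\le n$, without feedback, where $x\in\R^d$, the $G_i$ are real matrices and the $Z_i$ are standard Gaussian vectors. Its capacity region for independent messages and total power $p$ is the closed convex hull of the vectors $r\in\R_+^n$ such that
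$$
r_i\le\frac12\log\frac{\det(I+G_i(Q_i+S_i)G_i^*)}{\det(I+G_iS_iG_i^*)}\,,\qquad S_i=\sum_{j\prec i}Q_j\,,
$$
for some ordering $\prec$ of the receivers and some matrices $Q_i\ge0$ with $\sum_i\tr Q_i\le p$.
\end{theorem}

From now on $\la_1,\dots,\la_n$ are distinct positive numbers and $\zeta_i=1/\la_i$. For real $k\in L^2(\R_+)$ let $\hat k(r)=\int_0^\infty k(t)e^{-rt}dt$. For $r\in\R_+^n$ define
\begin{equation}\label{phi}
\Phi(r)=\min\big\{\|k\|^2:\ \la_i\hat k(r_i)\ge1\text{ for every $i$ with }r_i>0\big\}\,.
\end{equation}
When $n=1$, the Cauchy--Schwarz inequality gives $\Phi(r)=2r/\la_1^2$.

\begin{lemma}\label{l-phi}
The minimizer in (\ref{phi}) is of the form $k(t)=\sum_{j\in J}c_je^{-r_jt}$, where $c_j>0$, $r_j>0$ and $\hat k(r_j)=\zeta_j$ for $j\in J$. With the convention $0/0=0$, we have
\begin{equation}\label{dual}
\Phi(r)=\sup_{b\in\R_+^n}\Big(2\sum_i\frac{b_ir_i}{\la_i}-\sum_{i,j}b_ib_j\frac{r_ir_j}{r_i+r_j}\Big)\,.
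\end{equation}
The function $\Phi$ is convex, positively homogeneous, non-decreasing in each variable and Lipschitz. Moreover, $\Phi(r)\le P$ if and only if there is a $k\ge0$ with $\|k\|^2\le P$ and $r_i\le M_k(\la_i)$ for all $i$.
\end{lemma}

\begin{proof}
The minimizer is the projection of the origin on a non-empty finite intersection of half-spaces. It is therefore a non-negative combination of the normals of the active constraints, which is the first claim. If $k$ is admissible and $g=\sum_ib_ir_ie^{-r_it}$, then
$$
\|k\|^2\ge2(k,g)-\|g\|^2\ge2\sum_ib_ir_i/\la_i-\|g\|^2\,,
$$
with equality when $g=k$ is the minimizer. This is (\ref{dual}). Convexity and homogeneity follow, since $rr'/(r+r')$ is concave and homogeneous. The minimizer is non-negative, so its Laplace transform decreases. This gives the monotonicity and the last claim. Finally, subadditivity gives $0\le\Phi(r+r')-\Phi(r)\le2\sum_ir_i'/\la_i^2$, hence $\Phi$ is Lipschitz.
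\end{proof}

\section{\bf Basic results}\label{S-Bas}

\noindent
We first study the Laplace transform of the minimizer as a conformal map. The univalence of such maps is due to Thale \cite{Th}. That rational conformal maps produce quadrature domains is classical \cite{AS}, and the positivity of the function $V$ below says that the domain is a quadrature domain for subharmonic functions in the sense of \cite{Sa}. We give a direct proof of what we need. The area element is denoted by $d^2\zeta$.

\begin{lemma}\label{l-quad}
Let $f(s)=\sum_jc_j/(s+r_j)$ be a non-empty finite sum, with $c_j>0$ and with distinct $r_j>0$. Then $f$ maps $\{\re s>0\}$ conformally onto a bounded Jordan domain $\Om$ with smooth boundary, and $0\in\partial\Om$. Let $\al_j=-c_jf'(r_j)>0$. The function
$$
V(z)=\frac1\pi\int_\Om\log|\zeta-z|\,d^2\zeta-\sum_j\al_j\log|f(r_j)-z|
$$
is non-negative on $\CC$ and vanishes outside $\Om$.
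\end{lemma}

\begin{proof}
For $s,s'$ in the closed right half-plane we have
$$
f(s)-f(s')=(s'-s)\sum_j\frac{c_j}{(s+r_j)(s'+r_j)}\,.
$$
According to the signs of $\im s$ and $\im s'$, the arguments of the denominators lie all in $[0,\pi)$, all in $(-\pi,0]$, or all in $(-\pi/2,\pi/2)$. Hence the sum is not zero, and $f$ is injective with $f'\ne0$ on the closed half-plane. Moreover $\re f>0$ there, and $f$ has a simple zero at infinity. This proves the first claim.

Define $S$ on $\overline\Om$ by $S(f(s))=f(-s)$. Then $S(z)=\bar z$ on $\partial\Om$, and $S$ is meromorphic in $\Om$, with simple poles at the points $f(r_j)$ and residues $\al_j$. The function $V$ is $C^1$ away from these points. For $z=x+iy\notin\partial\Om$, the Cauchy--Pompeiu formula and the residue theorem give
$$
1_\Om(z)\bar z-\frac1\pi\int_\Om\frac{d^2\zeta}{z-\zeta}
=\frac1{2\pi i}\int_{\partial\Om}\frac{S(\zeta)}{\zeta-z}\,d\zeta
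=1_\Om(z)S(z)-\sum_j\frac{\al_j}{z-f(r_j)}\,,
$$
that is,
$$
\partial_xV-i\partial_yV=1_\Om(z)\,(\bar z-S(z))\,.
$$
Thus $V$ is constant outside $\Om$. At infinity $V$ is a multiple of $\log|z|$ plus $o(1)$, so this constant is zero. At a point $z=f(s)$ of $\Om$ we get
$$
\partial_yV=\im\big(f(s)+f(-s)\big)=\im\sum_j\frac{2c_jr_j}{r_j^2-s^2}\,.
$$
This has the sign of $\im s$, whereas $y=\im f(s)$ has the opposite sign. Hence $V$ does not decrease when $z$ moves vertically from infinity towards the real axis, and $V\ge0$.
\end{proof}

For a finite positive measure $\om$ on $\CC$ with compact support, we put
$$
N_\om(\zeta)=\int\log|1-z/\zeta|\,\om(dz)\,,\qquad\zeta\ne0\,.
$$

\begin{proposition}\label{p-pot}
If $N_\om\ge0$ on $\CC\setminus\{0\}$, then
$$
\Phi\big(N_\om(\zeta_1),\dots,N_\om(\zeta_n)\big)\le\int|z|^2\om(dz)\,.
$$
\end{proposition}

\begin{proof}
Let $r_i=N_\om(\zeta_i)$. We may assume that $r\ne0$. Let $k$ be the minimizer of Lemma \ref{l-phi} and let $f=\hat k$. For $j\in J$ we have $f(r_j)=\zeta_j$, so these $r_j$ are distinct and Lemma \ref{l-quad} applies. Let $D$ be a disc centered at zero which contains $\Om$ and the support of $\om$. The mean of $\log|1-z/\zeta|$ on the circle $|\zeta|=t$ is $\log^+(|z|/t)$, hence
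\begin{equation}\label{area}
\frac1\pi\int_DN_\om\,d^2\zeta=\int\!\!\int_0^{|z|}2t\log\frac{|z|}t\,dt\,\om(dz)=\frac12\int|z|^2\om(dz)\,.
\end{equation}
Since $N_\om\ge0$, the Fubini theorem gives
\begin{equation}\label{key}
\frac12\int|z|^2\om(dz)\ge\frac1\pi\int_\Om N_\om\,d^2\zeta
=\sum_{j\in J}\al_jN_\om(\zeta_j)+\int V\,d\om-V(0)\,\om(\CC)\,.
\end{equation}
Here $V\ge0$ and $V(0)=0$. It remains to observe that
$$
2\sum_{j\in J}\al_jr_j=\sum_{j,l\in J}\frac{2c_jc_lr_j}{(r_j+r_l)^2}=\sum_{j,l\in J}\frac{c_jc_l}{r_j+r_l}=\|k\|^2=\Phi(r)\,.\qedhere
$$
\end{proof}

\begin{remark}
When $\om$ is the boundary distribution of an analytic function on the disc which vanishes at zero, $N_\om$ is its Nevanlinna counting function and (\ref{area}) is the Littlewood--Paley identity (cf.\ \cite{Sh}).
\end{remark}

We can now prove the extension of Carleman's inequality.

\begin{theorem}\label{t-carl}
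Let $A\in\calV$, let $K_i=(I_H+\la_iA)^{-1}$ and let $B_1,\dots,B_n$ be Hilbert--Schmidt operators on $H$. The numbers $r_i=\frac12\log\det(I_H+\la_i^2K_iB_iB_i^*K_i^*)$ satisfy
\begin{equation}\label{det}
\Phi(r_1,\dots,r_n)\le\|A\|_2^2+\sum_i\|B_i\|_2^2\,.
\end{equation}
In particular,
\begin{equation}\label{multi}
\Phi\big(\log\|K_1\|,\dots,\log\|K_n\|\big)\le\|A\|_2^2+\sum_i\la_i^{-2}\,.
\end{equation}
\end{theorem}

\begin{proof}
Compress $A$ and the $B_i$ to the step functions of mesh $1/d$, and delete the diagonal of the compression of $A$. The resulting operators converge to $A$ and $B_i$ in the Hilbert--Schmidt norm, for which both sides of (\ref{det}) are continuous. We may therefore assume that all the operators are $d\times d$ matrices and that $A$ is strictly triangular.

For $\sigma>0$ let $a=\sqrt{1+\sigma^2}$ and $g_\sigma(z)=-\sigma z/(a-z)$, and let $g_0=0$. The function $g_\sigma$ is holomorphic near the closed unit disc and vanishes at zero. For $\sigma>0$ the mean of $|g_\sigma|^2$ on the unit circle is $\sigma^2/(a^2-1)=1$, and
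\begin{equation}\label{blaschke}
|1+\sigma g_\sigma(z)|=a\Big|\frac{1-az}{a-z}\Big|=\sqrt{1+\sigma^2}\qquad\text{for }|z|=1\,.
\end{equation}
This is the all-pass filter of the Schalkwijk--Kailath scheme (cf.\ \cite{E,Kim}). Take a singular value decomposition $\la_iK_iB_i=P_i\,{\rm diag}(\sigma_{il})\,O_i^*$ and put
$$
F_i(z)=B_iO_i\,{\rm diag}\big(g_{\sigma_{il}}(z)\big)P_i^*\,,\qquad X=-A-\sum_iF_i(z_i)\,,
$$
where $z_1,\dots,z_n$ are independent and uniform on the unit circle. Let $\om$ be the mean counting measure of the eigenvalues of $X$. It has compact support and mass $d$, and $N_\om(\zeta)$ is the mean of $\log|\det(I-X/\zeta)|$.

This determinant is holomorphic in $(z_1,\dots,z_n)$ and equals $\det(I+A/\zeta)=1$ at the origin. The sub-mean inequality in all the variables gives $N_\om\ge0$. The same inequality in the variables $z_j$, $j\ne i$, shows that $N_\om(\zeta_i)$ is at least the mean of
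$$
\log|\det(I+\la_iA+\la_iF_i(z_i))|=\log|\det(I+\la_iK_iF_i(z_i))|=\sum_l\log|1+\sigma_{il}g_{\sigma_{il}}(z_i)|\,,
$$
which equals $r_i$ by (\ref{blaschke}). By Schur's inequality, the sum of the squared moduli of the eigenvalues of $X$ is at most $\|X\|_2^2$. The $F_i(z_i)$ are independent and centered, and the mean of $\|F_i\|_2^2$ is at most $\|B_i\|_2^2$. We have thus obtained
\begin{equation}\label{omega}
\om(\CC)=d,\quad N_\om\ge0,\quad N_\om(\zeta_i)\ge r_i,\quad\int|z|^2d\om\le\|A\|_2^2+\sum_i\|B_i\|_2^2\,.
\end{equation}
Now (\ref{det}) follows from Proposition \ref{p-pot} and the monotonicity of $\Phi$.

To obtain (\ref{multi}), take $B_i=\la_i^{-1}h_i\otimes h_i$ with $|h_i|_H=1$. Then $r_i\ge\log^+|K_ih_i|_H$, and we let $|K_ih_i|_H$ tend to $\|K_i\|$.
\end{proof}

The following operators give all our sharpness statements. Let $k\ge0$ be a non-zero element of $L^2(\R_+)$. For $a\ge1$ choose a smooth $k_a\ge0$ with compact support in $(0,a)$, in such a way that $\|k_a\|<\|k\|$ and $k_a\to k$ in $L^2$ as $a\to\infty$. For $T\ge a$, let $A_{a,T}$ be the Volterra operator on $L^2[0,T]$ with kernel $-k_a(t-s)$. We write $e_\beta(t)=e^{-\beta t}$.

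\begin{proposition}\label{p-sharp}
We have $\|A_{a,T}\|_2^2\le T\|k_a\|^2$ and $\liminf_{a\to\infty}M_{k_a}(\la)\ge M_k(\la)$. If $\beta=M_{k_a}(\la)>0$, then
\begin{equation}\label{small}
\|(I+\la A_{a,T}^*)e_\beta\|^2\le a\,e^{-2\beta(T-a)}\,.
\end{equation}
Consequently, with $a=\sqrt T$ and for every $\la>0$,
$$
\liminf_{T\to\infty}T^{-1}\log\|(I+\la A_{a,T})^{-1}\|\ge M_k(\la)\,.
$$
\end{proposition}

\begin{proof}
The first bound is immediate. If $0<r<M_k(\la)$, then $\la\hat k_a(r)\to\la\hat k(r)>1$, which gives the second. Next,
$$
(I+\la A_{a,T}^*)e_\beta(s)=e^{-\beta s}\Big(1-\la\int_0^{T-s}k_a(t)e^{-\beta t}dt\Big)\,.
$$
By (\ref{lotka}) the last factor lies in $[0,1]$ and vanishes for $s\le T-a$, whence (\ref{small}). Since $\|e_\beta\|\ge e^{-\beta}$, the norm of the resolvent is at least $a^{-1/2}e^{\beta(T-a-1)}$.
\end{proof}

Taking for $k$ the minimizer in (\ref{phi}), we see that (\ref{multi}) is asymptotically sharp in every direction $r$.

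\section{\bf Applications to smooth perturbations of identity}\label{S-Sm}

\noindent
In this section and in the next one, $m$ is a standard real Gaussian variable, with density $\varphi$.

\begin{definition}
Let $\ell\ge2$. A Borel map $u:W\times\R\to H$ is an \emph{$\ell$-smooth signal} if:
\begin{enumerate}
\item for each $t$, the restriction of $u(w,x)$ to $[0,t]$ depends only on $x$ and on the restriction of $w$ to $[0,t]$;
\item for each $w$, the map $(h,x)\to u(w+h,x)$ is of class $C^1$ on $H\times\R$, with $\|\nabla u\|_2\le\ell$, $|\partial_xu|_H\le\ell$ and
$$
\|\nabla u(w+h,x')-\nabla u(w,x)\|_2\le\ell\,(|h|_H+|x'-x|)\,.
$$
\end{enumerate}
\end{definition}

The first condition implies that $\nabla u\in\calV$. The proof of the next theorem bounds an information by a rate of expansion, in the spirit of Ruelle's inequality \cite{Ru}.

\begin{theorem}\label{t-smooth}
There is a constant $C$, depending only on $\la_1,\dots,\la_n$, such that every $\ell$-smooth signal satisfies
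$$
\Phi\big(I(U_{\la_1},m),\dots,I(U_{\la_n},m)\big)\le E\|\nabla u\|_2^2+C\log\ell\,.
$$
\end{theorem}

\begin{proof}
The value of $C$ may change from line to line. Let $\eps=\ell^{-3}$.

\smallskip
\emph{Step 1: compensating a change of the message.}
Fix $\la=\la_i$ and write $U=U_\la$. By (\ref{carl}), the derivative of the map $h\to h+\la u(w+h,x)$ has an inverse of norm at most $\exp\frac12(\la^2\ell^2+1)$. By Hadamard's global inverse theorem, this map is a $C^1$-diffeomorphism of $H$. Hence for each $s\in\R$ there is a unique $v_s=v_s(w,m)\in H$ such that
\begin{equation}\label{comp}
U(w+v_s,m+s)=U(w,m)\,.
\end{equation}
The map $(s,w,m)\to v_s$ is Borel, because its graph is. The same uniqueness holds on each interval $[0,t]$, so $v_s$ is adapted. By the implicit function theorem $v_s$ is $C^1$ in $s$, with $v_0=0$ and
\begin{equation}\label{vbound}
|v_s|_H\le|s|\,\la\ell\exp\tfrac12(\la^2\ell^2+1)\,.
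\end{equation}
Let $J=J_i(w,m)$ be the least integer $j\ge0$ such that $|v_s|_H\le\eps$ for all $s\in[0,\eps e^{-j}]$. By (\ref{vbound}), $J\le C\ell^2$.

\smallskip
\emph{Step 2: the information is at most $E[J]+C\log\ell$.}
Since $v_s$ is bounded, the Girsanov theorem and (\ref{comp}) give, for fixed $m,s$ and any Borel $g\ge0$,
\begin{equation}\label{girs}
E_\mu\big[g(U(\cdot,m))\,\rho(-\delta v_s)\big]=E_\mu\big[g(U(\cdot,m+s))\big]\,.
\end{equation}
In particular the laws of the $U(\cdot,x)$ are equivalent. Thus the law of $(U,m)$ has a density $q$ with respect to the product of its marginals, and $I(U,m)=E\log q(U,m)$. Choose jointly measurable versions of the stochastic integrals and put
$$
Z=\int_\R\rho(-\delta v_s)\,\varphi(m+s)\,ds\,.
$$
By (\ref{girs}),
\begin{equation}\label{one}
E[q(U,m)Z]=\iint E_\mu\big[q(U(\cdot,x),m)\big]\,\nu(dx)\,\nu(dm)=1\,.
\end{equation}
Let $\tilde v_s$ be $v_s$ stopped when its Cameron--Martin norm reaches $1$, and let $Y_j$ be the average of $\delta\tilde v_s$ over $s\in[0,\eps e^{-j}]$. By Jensen's inequality $E[e^{Y_j}]\le e^{1/2}$, hence
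$$
E[Y_J]\le\log\sum_{j\le C\ell^2}E[e^{Y_j}]\le C\log\ell\,.
$$
On the set $\{|v_s|_H\le\eps\}$ we have $\delta v_s=\delta\tilde v_s$ almost surely. Restricting the integral which defines $Z$ to $[0,\eps e^{-J}]$ and using Jensen's inequality again, we obtain
$$
Z\ge Z':=\eps\,\varphi(|m|+1)\exp\big(-J-Y_J-\tfrac12\big)\,.
$$
The variable $\log Z'$ is integrable, and $E\log(q(U,m)Z')\le0$ by (\ref{one}). Therefore
\begin{equation}\label{IJ}
I(U_{\la_i},m)\le E[J_i]+C\log\ell\,.
\end{equation}

\emph{Step 3: $J_i$ is bounded by a nearby resolvent.}
Fix $(w,m)$ and let $A=\nabla u(w,m)$. If $J_i\ge1$, there is by continuity an $s\in(0,\eps e^{1-J_i}]$ with $|v_s|_H=\eps$. Let $A+\Delta_i$ and $b$ be the averages of $\nabla u$ and $\partial_xu$ along the segment from $(w,m)$ to $(w+v_s,m+s)$. Then $\Delta_i\in\calV$, $\|\Delta_i\|_2\le2\ell\eps$ and $|b|_H\le\ell$, and (\ref{comp}) reads
$$
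\big(I_H+\la_i(A+\Delta_i)\big)v_s=-\la_is\,b\,.
$$
It follows that
\begin{equation}\label{JK}
J_i\le\log\|(I_H+\la_i(A+\Delta_i))^{-1}\|+C\log\ell\,.
\end{equation}
If $J_i=0$, this holds with $\Delta_i=0$.

\smallskip
\emph{Step 4: the same operator for all the ratios.}
For $z\in\CC^n$ let $A_z=A+\sum_jz_j\Delta_j\in\calV$ and $\psi_i(z)=\log\|(I_H+\la_iA_z)^{-1}\|$. The functions $\psi_i$ are continuous, non-negative and plurisubharmonic. Let $\tau=\ell^2$, and let $\bar\psi_i$ be the mean of $\psi_i$ on the torus $|z_1|=\dots=|z_n|=\tau$. The Poisson inequality in $z_i$, followed by the sub-mean inequality in the other variables, gives
$$
\log\|(I_H+\la_i(A+\Delta_i))^{-1}\|\le\frac{\tau+1}{\tau-1}\,\bar\psi_i\,.
$$
Apply (\ref{multi}) to each $A_z$ and average over the torus. Since $\Phi$ is convex and $\tau\|\Delta_j\|_2\le2$,
$$
\Phi(\bar\psi_1,\dots,\bar\psi_n)\le\|A\|_2^2+\tau^2\sum_j\|\Delta_j\|_2^2+\sum_j\la_j^{-2}\le\|A\|_2^2+C\,.
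$$
As $\|A\|_2^2\le\tau$ and $\tau\ge4$, multiplying by $(\tau+1)/(\tau-1)$ only changes $C$. By (\ref{JK}) and Lemma \ref{l-phi},
$$
\Phi(J_1,\dots,J_n)\le\|\nabla u(w,m)\|_2^2+C\log\ell\,.
$$
We take the expectation, use the convexity of $\Phi$ once more, and conclude with (\ref{IJ}).
\end{proof}

\begin{remark}
The signal $u=\ell mb$, with $|b|_H=1$, shows that the term $\log\ell$ is needed. Some restriction on the dimension of the message is needed too. Indeed, a signal which is independent of the noise and spreads the energy $T$ evenly over $d$ Gaussian coordinates has $\nabla u=0$, while its information $\frac d2\log(1+\la^2T/d)$ tends to $\la^2T/2$ as $d\to\infty$.
\end{remark}

\section{\bf Applications to the information and entropy curves}\label{S-Cur}

\noindent
We call a function $R:(0,\infty)\to\R_+$ \emph{attainable} if, for $T$ in a sequence which tends to infinity, there are $\ell_T$-smooth signals $u_T$ such that $\log\ell_T=o(T)$, $E\|\nabla u_T\|_2^2\le T$ and
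$$
\liminf_T\,T^{-1}I(I_W+\la u_T,m)\ge R(\la)\qquad\text{for every }\la>0\,.
$$

\begin{theorem}\label{t-curve}
The function $R$ is attainable if and only if $R\le M_k$ for some $k\ge0$ with $\|k\|\le1$. In that case it is attained by Gaussian signals $u_T=A_Tw+mb_T$ with $E|u_T|_H^2\le T+1$.
\end{theorem}

\begin{proof}
Let $R$ be attainable. By Theorem \ref{t-smooth} and Lemma \ref{l-phi}, we have $\Phi(R(\la_1),\dots,R(\la_n))\le1$ for every finite set of ratios. Hence the weakly compact sets
$$
\{k\ge0:\ \|k\|\le1,\ \la\hat k(R(\la))\ge1\}\,,
$$
indexed by the $\la$ with $R(\la)>0$, have the finite intersection property. Any $k$ in their intersection satisfies $R\le M_k$.

For the converse we may assume that $k\ne0$. On $[0,T]$ consider a signal $u=A_{a,T}w+h(m)$. If $\beta=M_{k_a}(\la)>0$, the stochastic Fubini theorem gives
\begin{equation}\label{stat}
\int_0^Te^{-\beta t}dU_\la(t)=\la\,(e_\beta,\dot h(m))+\xi\,,
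\end{equation}
where $\xi$ is the Wiener integral of $(I+\la A_{a,T}^*)e_\beta$. Thus $\xi$ is Gaussian and independent of $m$, and its variance is bounded by (\ref{small}). With $\dot h(m)=m1_{[0,1]}$ we get
$$
I(U_\la,m)\ge\beta(T-a-1)+\log\la-\tfrac12\log a\,.
$$
Take $a=\sqrt T$ and apply Proposition \ref{p-sharp}. Since $k_a$ is smooth, an integration by parts defines $A_{a,T}w$ for every $w$, and $u$ is $\sqrt T$-smooth for $T\ge4$.
\end{proof}

At a single ratio the best value of $R(\la)$ is $\la^2/2$. We call $\eta(\la)=2R(\la)/\la^2$ the \emph{efficiency} of $R$ at $\la$.

\begin{corollary}\label{cor}
\begin{enumerate}
\item Every measurable attainable $R$ satisfies
$$
\int_0^\infty\eta(\la)\,\frac{d\la}\la\le\pi\,,
$$
and the constant $\pi$ cannot be lowered.
\item If $R$ is attainable and $\eta(\la_0)=1$, then $R(\la)\le(\la_0\la-\la_0^2/2)^+$ for all $\la$, and this bound is itself attainable. In particular $R$ vanishes on $(0,\la_0/2]$.
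\item The largest efficiency which can be attained at $\la_1,\dots,\la_n$ simultaneously is
$$
\min_p\sum_{i,j}p_ip_j\,\frac{2\la_i\la_j}{\la_i^2+\la_j^2}\,,
$$
where $p$ runs over the probability vectors. For $n=2$ it equals $(\la_1+\la_2)^2/(2\la_1^2+2\la_2^2)$.
\end{enumerate}
\end{corollary}

\begin{proof}
For $r>0$ we have $M_k(\la)\ge r$ if and only if $\la\hat k(r)\ge1$. Therefore
$$
\int_0^\infty\frac{2M_k(\la)}{\la^3}\,d\la=\int_0^\infty\hat k(r)^2dr=\int_0^\infty\!\!\int_0^\infty\frac{k(s)k(t)}{s+t}\,ds\,dt\,.
$$
The first claim is now Hilbert's inequality with its sharp constant \cite[Chapter IX]{HLP}. If $M_k(\la_0)\ge\la_0^2/2$ and $\|k\|\le1$, the equality case of the Cauchy--Schwarz inequality forces $k(t)=\la_0e^{-\la_0^2t/2}$. For this kernel $M_k(\la)=(\la_0\la-\la_0^2/2)^+$, which proves the second claim. The efficiency in the third claim is $1/\Phi(r)$ with $r_i=\la_i^2/2$. To compute it, put $b_ir_i=x\la_ip_i$ in (\ref{dual}) and maximize over $x\ge0$.
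\end{proof}

\begin{remark}
Let $u_T=A_Tw+mb_T$ be smooth Gaussian signals of energy $T$, and let $\theta_T(\la)$ be the entropy of the law of $U_\la$ relative to $\mu$. Since $U_\la(\cdot,m)$ is invertible, the formulas of \cite[Section 6]{U} give $\theta_T(\la)=\la^2T/2-I(U_\la,m)$. Suppose that the observation is nearly Brownian at some $\la_0>0$, in the sense that $\theta_T(\la_0)=o(T)$. The second part of Corollary \ref{cor}, applied along subsequences, then gives
$$
\liminf_T\,T^{-1}\theta_T(\la)\ge\tfrac12\min\{\la^2,(\la-\la_0)^2\}\,.
$$
Thus such a family can be nearly Brownian at only one positive ratio.
\end{remark}

\section{\bf Applications to information theory}\label{S-Info}

\noindent
Now let $m=(m_1,\dots,m_n)$ have independent components, with values in arbitrary measurable spaces. The message $m_i$ is intended for the observer of $U_{\la_i}$. A \emph{linear feedback signal} is one of the form
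$$
u(w,m)=Aw+h(m)\,,
$$
where $A\in\calV$ is real and $h$ is any element of $L^2(\nu,H)$. As in \cite{BSW}, only the use of the noise is required to be linear. The encoding $h$ and the decoders are arbitrary.

\begin{lemma}\label{l-split}
Let $h(m)$ be square integrable with values in $\R^d$, and let $Y_i=G_ih(m)+Z_i$, where $Z_i$ is a standard Gaussian vector independent of $m$. There are matrices $Q_i\ge0$ with $\sum_i\tr Q_i\le E|h|^2$ such that
$$
I(Y_i,m_i)\le\tfrac12\log\det(I+G_iQ_iG_i^*)\,,\qquad i\le n\,.
$$
\end{lemma}

\begin{proof}
Draw independent random codebooks, the letters of the $i$-th one having the law of $m_i$, and apply $h$ letter by letter. Averaged over the other codebooks, receiver $i$ sees a memoryless channel with mutual information $I(Y_i,m_i)$. By the coding theorem and the law of large numbers, these informations form a point of the region of Theorem \ref{wss}, for any $p>E|h|^2$.

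The quotient of determinants in that theorem is at most $\det(I+G_iQ_iG_i^*)$. Consider the set of the $r\in\R_+^n$ such that $r_i\le\frac12\log\det(I+G_iQ_iG_i^*)$ for some $Q_i\ge0$ with $\sum_i\tr Q_i\le p$. It is compact, and it is convex because $\log\det$ is concave. Hence it contains the capacity region. We let $p$ decrease to $E|h|^2$ and conclude by compactness.
\end{proof}

\begin{theorem}\label{t-affine}
Every linear feedback signal satisfies
$$
\Phi\big(I(U_{\la_1},m_1),\dots,I(U_{\la_n},m_n)\big)\le E|u|_H^2\,.
$$
\end{theorem}

\begin{proof}
Let $G_i=\la_i(I_H+\la_iA)^{-1}$. Since $U_{\la_i}=(I_W+\la_iA)(w+G_ih)$, we have $I(U_{\la_i},m_i)\le I(w+G_ih,m_i)$.

Suppose first that $h$ takes its values in a finite dimensional subspace $F$ of $H$. The component of $w+G_ih$ along $G_iF$ is then a sufficient statistic, and Lemma \ref{l-split} applies. Inequality (\ref{det}) with $B_i=Q_i^{1/2}$ gives
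$$
\Phi\big((I(w+G_ih,m_i))_{i\le n}\big)\le\|A\|_2^2+E|h|_H^2=E|u|_H^2\,.
$$
In general, we replace $h$ by its projections on finite dimensional subspaces which increase to $H$. The laws of the corresponding pairs $(w+G_ih,m_i)$ converge in total variation. The mutual information is lower semicontinuous for this convergence, and $\Phi$ is continuous and non-decreasing, so the inequality passes to the limit.
\end{proof}

A rate vector $r$ is \emph{achievable by linear feedback at power $P$} if, for $T\to\infty$, there are linear feedback signals on $[0,T]$ with the following properties: the energy $E|u|_H^2$ is at most $PT$, each $m_i$ is uniform on at least $e^{r_iT}$ values, and $m_i$ can be recovered from $U_{\la_i}$ with a probability of error which tends to zero. The closure of the set of these vectors is the \emph{linear feedback capacity region}.

The same definition applies in discrete time. There $T$ is an integer, the noise $Z$ is a standard Gaussian vector of $\R^T$, the signal is $u=AZ+h(m)$ with $A$ strictly lower triangular, and $U_\la=Z+\la u$.

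\begin{theorem}\label{t-cap}
Let $\la_1,\dots,\la_n$ be distinct and positive, and let $P>0$.
\begin{enumerate}
\item In continuous time, the linear feedback capacity region is $\{r\in\R_+^n:\Phi(r)\le P\}$.
\item In discrete time, it is the set of the $r\in\R_+^n$ for which there is a sequence $k_t\ge0$ such that
$$
\sum_{t\ge1}k_t^2\le P\qquad\text{and}\qquad\la_i\sum_{t\ge1}k_te^{-r_it}\ge1\quad\text{whenever }r_i>0\,.
$$
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Achievability.} Let $\Phi(r)\le P$. We discard the receivers with $r_i=0$ and take the minimizer $k$ in (\ref{phi}). Let $0<r_i'<r_i$. By Proposition \ref{p-sharp} we can fix $a$ so that $\beta_i=M_{k_a}(\la_i)>r_i'$ for all $i$. The $\beta_i$ are distinct, because $\hat k_a(\beta_i)=1/\la_i$. Hence there are $b_j\in L^2[0,1]$ with $(e_{\beta_i},b_j)=\delta_{ij}$. Let $m_j$ be uniform on $\lceil e^{r_j'T}\rceil$ equally spaced points of $[0,1]$, and take
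$$
u=A_{a,T}w+h(m)\,,\qquad\dot h(m)=\sum_jm_jb_j\,.
$$
The energy is at most $T\|k_a\|^2+O(1)$, which is less than $PT$ for large $T$. By (\ref{stat}) and (\ref{small}), receiver $i$ observes $m_i$ with a Gaussian error whose standard deviation is $O(e^{-\beta_iT})$. Its probability of error therefore tends to zero.

In discrete time the same computation applies, with sums in place of integrals. We take for $k_a$ a truncation of $k$, multiplied by a constant slightly less than one. We choose the $b_j$ supported on the first $n$ instants, which is possible by the Vandermonde determinant.

\smallskip
\emph{Converse.} In continuous time it follows from Theorem \ref{t-affine}, Fano's inequality and Lemma \ref{l-phi}.

In discrete time, the set described in the statement is closed, by weak compactness, and it is stable when the coordinates are lowered. By Fano's inequality it is enough to show that it contains the vector $(T^{-1}I(U_{\la_i},m_i))_{i\le n}$ whenever $E|u|^2\le PT$. Apply Lemma \ref{l-split} with $G_i=\la_i(I+\la_iA)^{-1}$, then (\ref{omega}) with $d=T$ and $B_i=Q_i^{1/2}$, and divide the measure by $T$. We obtain a probability measure $\om$ such that
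$$
N_\om\ge0\,,\qquad\int|z|^2d\om\le P\,,\qquad r_i:=N_\om(\zeta_i)\ge T^{-1}I(U_{\la_i},m_i)\,.
$$
We may assume that $r\ne0$. As in Lemma \ref{l-phi}, the sequence of least norm which satisfies the linear constraints of the statement for this $r$ is $k_t=\sum_{j\in J}c_ja_j^t$. Here $a_j=e^{-r_j}<1$ and $c_j>0$, and the function $g(z)=\sum_{t\ge1}k_tz^t$ satisfies $g(a_j)=\zeta_j$ for $j\in J$. We have to show that $\sum_tk_t^2\le P$.

Put $z=(1-s)/(1+s)$ and $s_j=(1-a_j)/(1+a_j)$. Then $z=a_j$ corresponds to $s=s_j$, and
$$
g(z)=\sum_{j\in J}\frac{c_ja_j}{1+a_j}\Big(\frac{1+s_j}{s+s_j}-1\Big)\,.
$$
This is a translate of a function to which Lemma \ref{l-quad} applies. Hence $g$ maps the unit disc conformally onto a Jordan domain $\Om$, and the associated function $V$, whose poles are the $\zeta_j$, is non-negative and vanishes outside $\Om$. The origin now lies inside $\Om$, and (\ref{key}) gives
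\begin{equation}\label{last}
\frac12\int|z|^2d\om\ge\sum_{j\in J}\al_jr_j-V(0)\,.
\end{equation}
Let $\om_0$ be the image under $g$ of the uniform law on the unit circle. By Jensen's formula, $N_{\om_0}=-\log|g^{-1}|$ in $\Om\setminus\{0\}$ and $N_{\om_0}=0$ outside $\Om$. In particular $N_{\om_0}(\zeta_j)=r_j$ for $j\in J$, and (\ref{key}) is an equality for $\om_0$. Also $\int V\,d\om_0=0$, since $\om_0$ is carried by $\partial\Om$. The right hand side of (\ref{last}) is therefore equal to $\frac12\int|z|^2d\om_0=\frac12\sum_tk_t^2$, which proves that $\sum_tk_t^2\le P$.
\end{proof}

\begin{remark}
The rates $\frac12\log^+(\la_i^2P)$ of the successive noise cancellation scheme of \cite{GLSW} correspond to the sequence $k=(\sqrt P,0,0,\dots)$. The optimal sequences are positive combinations of at most $n$ geometric sequences. Thus, at any power, time-varying linear feedback combined with an arbitrary outer code does no better than a stationary filter of this form.
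\end{remark}

\end{document}
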